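# Nearly Tight Bounds on Instance Optimality for All Symmetric Pure Exploration Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure exploration problem is *symmetric* if renaming the arms only renames the answer. Let $L$ be the sample complexity of the best correct algorithm that is tailored to an instance but does not know the order of its arms. For Best-1-Arm and Best-$k$-Arm, a single algorithm is known to come close to $L$ on every instance. We determine how far this extends. Every symmetric problem has one algorithm that takes $\widetilde O(wL)$ samples, where $w$ counts the arm distributions of the instance that are distinguishable at resolution about $L^{-1/2}$. For Bernoulli arms, or Gaussian arms with bounded means, this is at most $\widetilde O(L^{3/2})$, however many arms there are. The factor $w$ is necessary in every reward model, up to logarithms. The exponent $3/2$ is attained by Best-$k$-Arm when the gap is given in place of $k$. The upper bound follows from a simulation theorem: $\widetilde O(wT)$ samples suffice to build a replica of the instance that no adaptive $T$-sample algorithm can distinguish from the original.

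## 1 INTRODUCTION

In pure exploration, an agent samples stochastic arms adaptively and then answers a question about them. Some instances are much easier than others, so one would like a single algorithm that is nearly as fast on each instance as any correct algorithm designed for that instance. Chen, Li and Qiao [CLQ17] achieved this for Best-$k$-Arm, up to doubly-logarithmic factors. Their benchmark averages over the order of the arms, so a competitor may know the means but not which arm has which mean.

This benchmark makes sense whenever the names of the arms are irrelevant. Examples include exact and approximate selection, ranking, thresholding, clustering, counting good arms and estimating quantiles. So far it has been studied one problem at a time. The known bound for general problems loses a polynomial in the number of arms $n$, and a factor of $n$ is unavoidable against competitors that know the order [CGL+17]. We ask what can be guaranteed for *all* symmetric problems when the order is hidden, and we answer this up to logarithmic factors.

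Write $h(P,Q)=\big(\frac12\int(\sqrt p-\sqrt q)^2\big)^{1/2}\in[0,1]$ for the Hellinger distance.

**Definition 1.1 (Model).** A model is a known set $\mathcal D$ of reward distributions. It has *dimension* $\kappa\ge1$ if, for every $\varepsilon\in(0,1]$, it is covered by at most $(2/\varepsilon)^\kappa$ Hellinger balls of radius $\varepsilon$ centered in $\mathcal D$.

Unit-variance Gaussians with means in $[0,1/2]$ have dimension $1$, and so do Bernoulli distributions. A set of $N\ge2$ distributions has dimension $\log_2N$.

**Definition 1.2 (Symmetric Problem).** A problem specifies a set of *admissible* sequences in $\mathcal D^n$ and a nonempty set of correct answers for each. It is *symmetric* if permutations of the arms act on the answers, and permuting an admissible sequence yields an admissible sequence with correspondingly permuted correct answers. It is *single-answer* if the correct answer is always unique.

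**Definition 1.3 (Instance-wise Complexity).** As in [CLQ17], an *instance* $\mathcal I$ is a multiset of arms presented in uniformly random order. An algorithm is *$\delta$-correct* if it halts with a correct answer with probability at least $1-\delta$ on every admissible instance. We let $L(\mathcal I,\delta)$ be the infimum, over $\delta$-correct algorithms, of the expected number of samples taken on $\mathcal I$.

### 1.1 Our Results

Our main result is Theorem 1.3. We first state the lower bounds that it matches.

#### 1.1.1 Notations

**Width.** The *width* $w(\mathcal I,\varepsilon)$ is the least number of Hellinger balls of radius $\varepsilon$, centered in $\mathcal D$, that cover the arms of $\mathcal I$. It is at most $(2/\varepsilon)^\kappa$, and at most the number of distinct distributions in $\mathcal I$.

**Distinguishing distance.** Let $\mathcal I,\mathcal I'$ be instances with $n$ arms each, not necessarily admissible. We let $\mathrm{dist}_T(\mathcal I,\mathcal I')$ be the supremum of
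$$\big|\Pr\nolimits_{\mathbb A,\mathcal I}[\text{accept}]-\Pr\nolimits_{\mathbb A,\mathcal I'}[\text{accept}]\big|$$
over all adaptive algorithms $\mathbb A$ that take at most $T$ samples. This distance satisfies the triangle inequality.

#### 1.1.2 Lower Bound

Consider the following variant of Best-$k$-Arm, which we call *Given-Gap*. The arms are unit-variance Gaussians with means in $[0,1/2]$, and a number $\Delta$ is given. One gap between consecutive sorted means is promised to be at least $\Delta$, and all others are at most $\Delta/2$. The goal is to return the arms above the large gap.

**Theorem 1.1.** Let $10\le m\le1/(2\Delta)$ and $n=2m+1$. Given-Gap has instances $\mathcal I_1,\dots,\mathcal I_m$ with $L(\mathcal I_s,0.1)=O(\Delta^{-2}\ln\Delta^{-1})$ for all $s$, such that every $0.2$-correct algorithm takes $\Omega(n\Delta^{-2})$ samples in expectation on one of them.

For $n=\Theta(1/\Delta)$, the lower bound is $\Omega(\Delta^{-3})=\widetilde\Omega(L^{3/2})$. A separation of this kind exists in every model.

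**Theorem 1.2.** Let $\varepsilon\le1/2$. Suppose $\mathcal D$ contains $N\ge C\ln\varepsilon^{-1}$ distributions at pairwise distance greater than $\varepsilon$, where $C$ is a universal constant. Then there are a single-answer symmetric problem and a number $M=O(\varepsilon^{-2}\ln N)$ with the following properties.

1. Every admissible instance has $L(\mathcal I,0.1)\le M$.
2. Every $0.2$-correct algorithm takes $\Omega\big(MN/(\ln N\ln\varepsilon^{-1})\big)$ samples in expectation on some admissible instance.

#### 1.1.3 Upper Bound

**Theorem 1.3.** Let $\delta\le0.1$. Consider any symmetric problem, over a model of dimension $\kappa$, that has a $\delta$-correct algorithm. There is a $2\delta$-correct algorithm whose expected number of samples on every admissible $\mathcal I$ is at most
$$\lambda\cdot L\cdot w\Big(\mathcal I,\frac1{\lambda\sqrt L}\Big),\qquad\text{where } L=3+L(\mathcal I,\delta),\quad\lambda=(2\kappa\ln L)^{C},$$
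and $C$ is a universal constant. For single-answer problems the algorithm can be made $\delta$-correct.

For Gaussian or Bernoulli arms, the bound is at most
$$\widetilde O\big(L\cdot\min(n,\sqrt L)\big),$$
where only powers of $\ln L$ are hidden. Theorem 1.1 matches this for every odd $n$ in its range. On instances with polylogarithmically many distinct means, *every* symmetric problem has an algorithm that is instance optimal up to polylogarithmic factors, whatever the gaps and the number of arms. In a general model, Theorems 1.2 and 1.3 show that the worst loss is the covering number of the model at scale about $L^{-1/2}$.

Theorem 1.3 rests on a statement that does not mention any problem.

**Theorem 1.4 (Simulation).** Let $T\ge2$, $\gamma\in(0,1/2]$ and $\Lambda=C_1\kappa\ln(\kappa T/\gamma)$, where $C_1$ is a universal constant. There is an algorithm that, on every instance $\mathcal I$, outputs an explicit instance $\widehat{\mathcal I}$ such that
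$$\Pr\big[\mathrm{dist}_T(\mathcal I,\widehat{\mathcal I})\le0.1\big]\ge1-\gamma.$$
It takes $O\big(\Lambda^{11}\,T\,w(\mathcal I,\Lambda^{-3}T^{-1/2})\big)$ samples in expectation.

Thus, in dimension $1$, everything that $T$ samples could reveal about the multiset of arms can be learned at once from $\widetilde O(T^{3/2})$ samples. The replica $\widehat{\mathcal I}$ even fools algorithms that are chosen after it has been built.

Simulation also relates $L$ to two-point lower bounds. Call a single-answer symmetric problem a *property* if permutations leave its answer unchanged. For a property, let $D(\mathcal I)$ be the least $T\ge3$ such that $\mathrm{dist}_T(\mathcal I,\mathcal I')>1/4$ for every admissible $\mathcal I'$ with a different answer.

**Theorem 1.5.** For every property that has a $0.1$-correct algorithm, $D(\mathcal I)=O(1+L(\mathcal I,0.1))$. Moreover, one $0.1$-correct algorithm satisfies the bound of Theorem 1.3 with $D(\mathcal I)$ in place of $L$. Only its stopping rule and its answer depend on the property.

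*Table 1: Loss relative to the instance-wise complexity at constant confidence*

| Source | Problems | Loss |
|---|---|---|
| [CLQ17] | Best-$k$-Arm | doubly logarithmic |
| [AKL26, YZZ26] | Best-1-Arm | constant, plus an additive two-arm term |
| [CGL+17] | general single-answer Gaussian problems | $O(n^3+n\ln\Delta^{-1})$, with $\Delta$ the distance to another answer |
| This paper | all symmetric problems, any finite-dimensional model | $\widetilde O(w)$, tight in general |

These results concern samples only. The decision steps in Theorems 1.3 and 1.5 need not be computationally efficient. For particular problems, such as Best-$k$-Arm itself, specialized algorithms remain better than the general bound.

### 1.2 Related Work

**Best-1-Arm and Best-$k$-Arm.** Lower bounds averaged over permutations appear in [CLQ17, SJR17]. The gap-entropy conjecture [CL16], which determines $L$ for Best-1-Arm, was proved in [AKL26, YZZ26]. Given-Gap is a promise version of the MaxGap problem [KTN19].

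**General pure exploration.** Asymptotically optimal algorithms as $\delta\to0$ are known in great generality [GK16, DK19]. The work closest to ours is [CGL+17], which treats fixed $\delta$ with labeled arms. Our lower bounds adapt its two constructions, a hidden coordinate and a code, by letting the distribution of an arm act as its label. Exploring first and verifying afterwards also goes back to [Kar16, CGL+17].

**Learning before the question is known.** Theorem 1.4 is similar in spirit to reward-free exploration [JKSY20]. Specific functionals of a population of arms are studied in [WBH+22].

**Order-oblivious optimality.** This notion was introduced in computational geometry [ABC17]. It has since been studied for decision trees [GKN20, BGN23] and for noisy queries [CMM20].

**Permutation mixtures.** Finite de Finetti theorems compare sampling with and without replacement [Sta78, DF80]. Han and Niles-Weed [HN24] treat noisy non-adaptive observations by writing the likelihood ratio as a permanent. We use the same representation and combine it with Gurvits's inequality [Gur08] to handle adaptive sampling. Lemma A.2 is an adaptive analogue of the Hellinger-diameter bound on contraction coefficients [OP22]. Our partitions use the exponential shifts of [MPX13].

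## 2 PRELIMINARIES

**Hellinger distance.** The function $h^2$ is jointly convex and obeys the data processing inequality. Since $(\sqrt p+\sqrt q)^2\le2(p+q)$,
$$\chi^2\Big(P\,\Big\|\,\frac{P+Q}2\Big)=\int\frac{(p-q)^2}{2(p+q)}\le2h^2(P,Q).\tag{1}$$

**Fact 2.1.** If $\mathcal I'$ is obtained from $\mathcal I$ by moving each arm a distance at most $\rho$, then $\mathrm{dist}_T(\mathcal I,\mathcal I')\le\rho\sqrt{2T}$.

Indeed, for a fixed order, integrating out the samples from last to first shows that the transcripts have affinity $1-h^2\ge(1-\rho^2)^T$. Total variation distance is at most $\sqrt2\,h$.

**Estimating one arm.** We use the Le Cam–Birgé estimator.

**Fact 2.2** ([Bir06]). There is a universal constant $C_0\ge1$ with the following property. Let $\mathcal N$ be a finite set of distributions, $r\in(0,1]$ and $\beta\in(0,1/2]$. Suppose $P$ is within distance $r/C_0$ of $\mathcal N$. From $O(r^{-2}\ln(|\mathcal N|/\beta))$ samples of $P$, one can compute $\widehat P\in\mathcal N$ such that $h(\widehat P,P)\le r$ with probability at least $1-\beta$.

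**Sampling without replacement.** The binary relative entropy satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. The Chernoff bound therefore gives the following.

**Fact 2.3** ([Hoe63]). Suppose a fraction $\pi$ of a population is marked. The marked fraction $\widehat\pi$ among $f$ draws without replacement satisfies $\Pr[(\sqrt{\widehat\pi}-\sqrt\pi)^2>\ell/f]\le2e^{-\ell}$.

**Permanents.** We need the capacity form of the van der Waerden bound.

**Fact 2.4** ([Gur08]). Every nonnegative $n\times n$ matrix $M$ satisfies
$$\mathrm{per}(M)\ge\frac{n!}{n^n}\inf_{z>0}\frac{\prod_a\sum_iM_{ai}z_i}{\prod_iz_i}.$$

**Change of distribution.** The next inequality is used only for Theorem 1.1.

**Fact 2.5** ([KCG16]). Suppose an algorithm with a bounded number of samples takes $\tau_i$ samples from arm $i$. For unit-variance Gaussian arms with mean vectors $\mu,\mu'$ and any event $\mathcal E$ determined by the run,
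$$\sum_i\mathrm E_\mu[\tau_i]\frac{(\mu_i-\mu'_i)^2}2\ge\mathrm{kl}\big(\Pr\nolimits_\mu[\mathcal E],\Pr\nolimits_{\mu'}[\mathcal E]\big).$$

## 3 LOWER BOUND

### 3.1 Proof of Theorem 1.1

Let $g=\Delta/2$, and let $\mathcal I_0$ have means $ig$ for $i=0,\dots,2m$. For $1\le s\le m$, obtain $\mathcal I_s$ by raising the mean of arm $2s-1$ to $2sg$. Each such $\mathcal I_s$ is admissible, and their correct answers have distinct sizes.

**An algorithm tailored to $\mathcal I_s$.** Let $W$ be the closed interval of radius $3g/4$ around $(2s-1)g$. For each arm, form confidence intervals of radius $1,\frac12,\frac14,\dots$. Stop when an interval misses $W$, or after the first interval of radius below $g/8$. Choose the confidence levels so that all intervals are valid with probability at least $1-1/(20n)$.

If every arm is separated from $W$ and both sides of $W$ are occupied, return the arms above $W$. Otherwise estimate all means to within $g/5$, with total failure probability $1/20$, and cut at the largest empirical gap.

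Since $W$ is longer than $\Delta/2$, a gap containing $W$ must be the large gap. Hence the algorithm is $0.1$-correct.

On $\mathcal I_s$ every arm is at distance $y\ge g/4$ from $W$. If the intervals are valid, it is separated after $O(y^{-2}\ln g^{-1})$ samples, and the sum of $y^{-2}$ over the arms is $O(g^{-2})$. Otherwise the algorithm takes $O(ng^{-2}\ln g^{-1})$ samples, which happens with probability at most $1/(20n)$. Thus $L(\mathcal I_s,0.1)=O(\Delta^{-2}\ln\Delta^{-1})$.

**No algorithm is fast on all of them.** Suppose a $0.2$-correct algorithm takes at most $t$ samples in expectation on each of $\mathcal I_1,\dots,\mathcal I_m$. Regard the random order as part of the algorithm, and stop it after $10t$ samples. Let $\mathcal E_s$ be the event that it returns a set of the size that is correct for $\mathcal I_s$. By Markov's inequality, $\mathcal E_s$ has probability at least $0.7$ on $\mathcal I_s$.

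Now run it on $\mathcal I_0$. The events $\mathcal E_s$ are disjoint. So for some $s$, the event $\mathcal E_s$ has probability at most $3/m\le0.3$ and arm $2s-1$ receives at most $30t/m$ samples in expectation. Fact 2.5 gives $(30t/m)\,g^2/2\ge\mathrm{kl}(0.3,0.7)$, so $t=\Omega(m\Delta^{-2})$. ∎

### 3.2 Proof of Theorem 1.2

**Many pairs at one scale.** Let $X$ be the set of $N$ given distributions, and let $K=\lceil\log_2\varepsilon^{-1}\rceil$. Choose $X_0\subseteq X_1\subseteq\dots\subseteq X_K=X$, where $X_j$ is a maximal subset with pairwise distances greater than $2^{-j}$. Since $|X_0|=1$, some $j$ has $|X_j\setminus X_{j-1}|\ge(N-1)/K$. Put $r=2^{-j}\ge\varepsilon/2$.

Attach each point of $X_j\setminus X_{j-1}$ to a point of $X_{j-1}$ within distance $2r$. Pair up the points inside each resulting star, including its center. This gives $m\ge(N-1)/(2K)$ disjoint pairs $(P_{i,0},P_{i,1})$ with $h(P_{i,0},P_{i,1})\le4r$. All $2m$ points are at pairwise distance greater than $r$.

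**The problem.** By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^m$ of size at least $e^{m/8}$ and distance at least $m/4$. The admissible instances are $\mathcal I_x=\{P_{1,x_1},\dots,P_{m,x_m}\}$ for $x\in\mathcal C$. The answer to $\mathcal I_x$ is $x$.

**An algorithm tailored to $\mathcal I_x$.** By Fact 2.2, one arm can be identified among the $2m$ points with error $1/(1000m)$ using $O(r^{-2}\ln N)$ samples. Identify $20$ independently chosen random arms, and answer $x$ if all of them belong to $\mathcal I_x$. Otherwise identify every arm.

The error probability is at most $(3/4)^{20}+0.021<0.1$. On $\mathcal I_x$ the second phase occurs with probability $O(1/m)$. So $L(\mathcal I_x,0.1)\le M$ for some $M=\Theta(r^{-2}\ln N)$.

**No algorithm is fast on all of them.** Suppose a $0.2$-correct algorithm takes at most $t$ samples in expectation on each $\mathcal I_x$. Stopped after $10t$ samples, it recovers a uniformly random $x\in\mathcal C$ with probability at least $0.7$.

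Condition on the order of the arms and on the past. A sample from arm $i$ then carries information about $x$ at most
$$\max_b\mathrm{KL}\Big(P_{i,b}\,\Big\|\,\frac{P_{i,0}+P_{i,1}}2\Big)\le32r^2,$$
by $\mathrm{KL}\le\chi^2$ and (1). Fano's inequality gives $320r^2t\ge0.7m/8-\ln2$, so $t=\Omega(mr^{-2})$. ∎

## 4 UPPER BOUND

Sections 4.1–4.5 prove Theorem 1.4. Section 4.6 derives Theorems 1.3 and 1.5 from it.

### 4.1 Building Blocks

**Comparing populations.** Our main tool says that a large block of similar arms can be replaced by any other large block with roughly the same composition. Its proof is in Appendix A.

**Lemma 4.1 (Comparison).** Suppose two sequences of arms $\mathcal I,\mathcal I'$ agree outside a family of disjoint blocks of positions. For a block $S$, let $G_S$ and $G'_S$ be the empirical distributions of its arms in $\mathcal I$ and $\mathcal I'$. These are finitely supported distributions on $\mathcal D$. Suppose that for every block:

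1. the union of the two supports has diameter at most $d$;
2. each support has at most $\eta|S|$ elements;
3. $h^2(G_S,G'_S)\le\eta$.

Then $\mathrm{dist}_T(\mathcal I,\mathcal I')\le200\sqrt{\eta d^2T}$.

The bound does not depend on the number of blocks. The distinguishing algorithm is allowed to sample every arm of a block.

**Rounding.** For a distribution $G$ with $c$ support points, let $\mathrm{Round}(m,G)$ be a fixed multiset of size $m$ that contains each $x$ either $\lfloor mG(x)\rfloor$ or $\lceil mG(x)\rceil$ times. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, its empirical distribution $\widetilde G$ satisfies
$$h^2(\widetilde G,G)\le c/(2m).\tag{2}$$

### 4.2 Algorithm

The algorithm sorts arms into a tree of finer and finer cells. Consider a cell of diameter $d$ that contains $c$ kinds of arms. By Lemma 4.1, its composition is needed only up to squared Hellinger error about $1/(Td^2)$. This requires about $cTd^2$ arms, and moving each of them one level down costs about $d^{-2}$ samples. The cell therefore costs about $cT$, whatever its diameter and population. Since $c$ is unknown, the algorithm uses the number of cells it has discovered below the cell so far.

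**Parameters.** Let $J=\lceil\log_2(100\sqrt T)\rceil$. For $0\le j\le J$, let
$$d_j=2^{-j},\qquad r_j=\frac{d_j}{4\Lambda^2},\qquad R_j=\lceil\Lambda^4Td_j^2\rceil.$$
Let $\mathcal N\subseteq\mathcal D$ be an $(r_J/C_0)$-net of $\mathcal D$ of size at most $(1600C_0\Lambda^2\sqrt T)^\kappa$. For a sufficiently large $C_1$,
$$\Lambda\ge\max(J,10^9)\qquad\text{and}\qquad T,\ \gamma^{-1},\ \Lambda,\ R_0,\ |\mathcal N|\ \le\ e^{\Lambda/100}.\tag{3}$$
In particular, $r_J\ge\Lambda^{-3}T^{-1/2}$ and $R_j\le2\Lambda^4Td_j^2$.

**The tree.** A node of depth $j\le J$ is a sequence $(z_1,\dots,z_j)$ of points of $\mathcal N$, and $z_j$ is its *label*. Nodes of depth $J$ are leaves. Every node has a first-in-first-out queue of arms, and it is *discovered* once it has received an arm. At any moment:

- $m_v$ is the number of arms that $v$ has received;
- $f_v$ is the number of arms that $v$ has forwarded to its children;
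- $c_v$ is the number of discovered nodes in the subtree of $v$, including $v$.

> **Algorithm 1: Replicate$(T,\gamma)$**
>
> 1. For $1\le j\le J$ and $z\in\mathcal N$, draw an independent exponential variable $\sigma_{j,z}$ with mean $Jr_j$.
> 2. Put all arms in the queue of the root, in a fresh uniformly random order.
> 3. While some node $v$ of depth $j<J$ has a nonempty queue and $f_v<R_jc_v$:
>    - (a) Remove the first arm from the queue of $v$. Using fresh samples and Fact 2.2, compute an estimate $\widehat P\in\mathcal N$ with accuracy $r_{j+1}$ and failure probability $e^{-\Lambda}$.
>    - (b) Forward the arm to the child of $v$ whose label $z$ minimizes $h(\widehat P,z)-\sigma_{j+1,z}$.
>    - (c) If more than $e^{\Lambda/10}$ nodes are discovered, abort and return $n$ copies of a fixed point of $\mathcal N$.
> 4. Return the union of $\mathrm{Round}(m_v,\widehat G_v)$ over all top nodes $v$.

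We now define the terms in Step 4. When the loop ends, a non-leaf node is *full* if its queue is nonempty. A node is *terminal* if it is full or is a discovered leaf. A terminal node is *top* if none of its proper ancestors is terminal. Every arm reaches exactly one top node, so the output has $n$ arms.

For a discovered leaf $v$, let $\widehat G_v$ be the point mass at its label. Every other discovered node has $f_v\ge1$, and we set
$$\widehat G_v=\sum_{u\text{ a discovered child of }v}\frac{m_u}{f_v}\,\widehat G_u.$$
The support of $\widehat G_v$ consists of labels of discovered leaves in the subtree of $v$. It therefore has at most $c_v$ points.

### 4.3 Observations

**The idealized run.** Draw in advance the samples that each arm would use at each depth. In the *idealized run*, any estimate that misses its accuracy is replaced by a point of $\mathcal N$ nearest to the arm. Every arm then has a complete path from the root to a leaf, whether or not the algorithm sends it that far. These paths are independent of the order chosen in Step 2.

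Let $A_v$ be the set of arms whose path passes through $v$, and let $n_v=|A_v|$. Call $v$ *occupied* if $n_v>0$. Let $V$ be the number of occupied nodes.

**Observation 4.1.** In the idealized run, the arms received by $v$ form an initial segment of $A_v$ in the order of Step 2. In either run, a node of depth $j<J$ always has $f_v\le R_jc_v$, with equality at the end if it is full. The sum of all $c_v$ is at most $J+1$ times the number of discovered nodes.

*Proof.* The first claim follows by induction on depth, because queues preserve order. The second holds because $c_v$ never decreases and a full node can forward no more arms. For the third, each node lies in at most $J+1$ subtrees. ∎

**Number of occupied nodes.** The random shifts keep nearby arms from being spread over many nodes.

**Observation 4.2.** $\mathrm E[V]\le e^4(J+1)\,w(\mathcal I,r_J)$.

*Proof.* Fix a ball of radius $r_J$ with center $Q$, and a depth $j\ge1$. Every estimate at this depth of an arm in the ball is within $2r_j$ of $Q$. The label $z$ it receives therefore brings $h(Q,z)-\sigma_{j,z}$ within $4r_j$ of its minimum over $\mathcal N$. Let $K_j\ge1$ be the number of points $z$ with this property.

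Condition on all shifts except $\sigma_{j,z}$. For some threshold $a$, the point $z$ is the minimizer when $\sigma_{j,z}\ge a$, and it is counted in $K_j$ when $\sigma_{j,z}\ge a-4r_j$. The second event is at most $e^{4/J}$ times as likely as the first. The minimizer is almost surely unique, so summing over $z$ gives $\mathrm E[K_j]\le e^{4/J}$.

The variables $K_j$ are independent. Hence, at each depth, the arms in the ball occupy at most $\mathrm E[K_1\cdots K_J]\le e^4$ nodes in expectation. Sum over the depths and over the balls of a cover. ∎

**Good event.** Let $\mathcal E^{\mathsf{good}}$ be the event that all of the following hold.

- **(G1)** The real run coincides with the idealized run.
- **(G2)** $V\le e^{\Lambda/10}$.
- **(G3)** For every node $v$ of depth $j\ge1$, all arms of $A_v$ are within $d_j/2$ of the label of $v$.
- **(G4)** For every occupied $v$ and every $1\le f\le\min(n_v,R_0V)$, both statements below hold.
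  - (a) For every occupied descendant $u$, the fraction $\widehat\pi$ of the first $f$ arms of $A_v$ that lie in $A_u$ satisfies $(\sqrt{\widehat\pi}-\sqrt{n_u/n_v})^2\le\Lambda/f$.
  - (b) Let $F$ be any set of occupied descendants such that $\bigcup_{u\in F}A_u$ contains the first $f$ arms of $A_v$. Then this union misses at most a fraction $|F|\Lambda/f$ of $A_v$.

**Observation 4.3.** (G1) fails with probability at most $e^{-0.8\Lambda}$, and $\Pr[\mathcal E^{\mathsf{good}}]\ge1-\gamma$.

*Proof.* We use (3) throughout. A run computes at most $R_0(J+1)(e^{\Lambda/10}+1)\le e^{\Lambda/5}$ estimates. Each uses fresh samples and fails with probability at most $e^{-\Lambda}$. This proves the first claim.

Since $w(\mathcal I,r_J)\le|\mathcal N|$, Observation 4.2 gives $\mathrm E[V]\le e^{0.03\Lambda}$. So (G2) fails with probability at most $e^{-0.07\Lambda}$.

Except with probability $J|\mathcal N|e^{-\Lambda}$, every shift satisfies $\sigma_{j,z}\le\Lambda Jr_j$. The estimate $\widehat P$ is itself a candidate label, so the chosen label $z$ has $h(\widehat P,z)\le\sigma_{j,z}$. The arm is then within $r_j+\Lambda^2r_j\le d_j/2$ of $z$. This gives (G3).

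For (G4), condition on paths that satisfy (G2), and fix $v$ and $f$. By Fact 2.3, part (a) fails with probability at most $2Ve^{-\Lambda}$. A union that misses more than a fraction $k\Lambda/f$ of $A_v$ contains the first $f$ arms with probability at most $e^{-k\Lambda}$. So part (b) fails with probability at most $\sum_{k\ge1}V^ke^{-k\Lambda}\le2Ve^{-\Lambda}$. The total over $v$ and $f$ is at most $4R_0V^3e^{-\Lambda}\le4e^{-0.69\Lambda}$.

The four bounds sum to less than $e^{-\Lambda/100}\le\gamma$. ∎

### 4.4 Correctness

**Lemma 4.2.** On $\mathcal E^{\mathsf{good}}$, the output $\widehat{\mathcal I}$ of Replicate satisfies $\mathrm{dist}_T(\mathcal I,\widehat{\mathcal I})\le0.1$.

*Proof.* Fix a run in $\mathcal E^{\mathsf{good}}$. By (G1) and (G2) it does not abort. We transform $\mathcal I$ into $\widehat{\mathcal I}$ from the leaves upward.

Obtain $\mathcal I_J$ from $\mathcal I$ by replacing, for each discovered leaf $v$, all arms of $A_v$ by the label of $v$. By (G3) and Fact 2.1,
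$$\mathrm{dist}_T(\mathcal I,\mathcal I_J)\le\sqrt{2T}\,d_J/2\le0.01.$$

For $j=J-1,\dots,0$, obtain $\mathcal I_j$ from $\mathcal I_{j+1}$ by refilling the positions $A_v$ with $\mathrm{Round}(n_v,\widehat G_v)$, for each full node $v$ of depth $j$. A top node has received all of $A_v$, so it has $m_v=n_v$. Hence $\mathcal I_0=\widehat{\mathcal I}$ as multisets.

We apply Lemma 4.1 to $\mathcal I_{j+1}$ and $\mathcal I_j$. The blocks are the refilled sets $A_v$, and the parameters are
$$d=2d_j,\qquad\eta=4\Lambda/R_j.$$
Fix a full node $v$ of depth $j$. Let $G$ and $G'$ be the empirical distributions of the positions $A_v$ in $\mathcal I_{j+1}$ and $\mathcal I_j$. By Observation 4.1,
$$R_jc_v=f_v\le\min(n_v,R_0V).\tag{4}$$

**Structure of the block.** Let $F$ be the set of terminal proper descendants $u$ of $v$ with no terminal node strictly between $v$ and $u$. Their subtrees are disjoint, so $|F|\le\sum_{u\in F}c_u\le c_v$. Put
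$$\pi_u=\frac{n_u}{n_v},\qquad\widehat\pi_u=\frac{m_u}{f_v},\qquad\pi_*=1-\sum_{u\in F}\pi_u.$$

A discovered non-terminal node forwards every arm it receives. So each arm forwarded by $v$ reaches exactly one node of $F$. It follows that $\widehat\pi_u$ is the fraction of the first $f_v$ arms of $A_v$ that lie in $A_u$, and that $\widehat G_v=\sum_{u\in F}\widehat\pi_u\widehat G_u$. By (G4) and (4),
$$\sum_{u\in F}\big(\sqrt{\widehat\pi_u}-\sqrt{\pi_u}\big)^2\le\frac\Lambda{R_j},\qquad\pi_*\le\frac\Lambda{R_j}.\tag{5}$$

In $\mathcal I_{j+1}$, the positions $A_u$ for $u\in F$ hold $\mathrm{Round}(n_u,\widehat G_u)$. Call its empirical distribution $\widetilde G_u$. The other positions of $A_v$ still hold their original arms. Call their empirical distribution $G_*$. Thus
$$G=\sum_{u\in F}\pi_u\widetilde G_u+\pi_*G_*.$$

**Condition 1.** The original arms of $A_v$ have diameter at most $d_j$. This is (G3) for $j\ge1$, and it is trivial for $j=0$. Every other point in the two supports is a leaf label within $d_J/2$ of one of these arms. So the diameter is at most $2d_j$.

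**Condition 2.** By (4) and (5), each support has size at most $c_v+\pi_*n_v\le(1+\Lambda)n_v/R_j\le\eta n_v$.

**Condition 3.** Let $G^\circ=\sum_u\pi_u\widehat G_u+\pi_*G_*$. Convexity and (2) give
$$h^2(G,G^\circ)\le\sum_u\pi_u\frac{c_u}{2n_u}\le\frac{c_v}{2n_v}\le\frac1{2R_j}.$$
Data processing and (5) give $h^2(G^\circ,\widehat G_v)\le\Lambda/R_j$. By (2) and (4), $h^2(\widehat G_v,G')\le1/(2R_j)$. The triangle inequality now yields $h(G,G')\le(\sqrt\Lambda+\sqrt2)/\sqrt{R_j}\le\sqrt\eta$.

Since $\eta d^2T\le16\Lambda^{-3}$, Lemma 4.1 gives $\mathrm{dist}_T(\mathcal I_{j+1},\mathcal I_j)\le800\Lambda^{-3/2}$. Summing over the $J\le\Lambda$ depths,
$$\mathrm{dist}_T(\mathcal I,\widehat{\mathcal I})\le0.01+800\Lambda^{-1/2}\le0.1.\qquad∎$$

### 4.5 Sample Complexity

**Lemma 4.3.** Replicate takes $O(\Lambda^{11}T\,w(\mathcal I,r_J))$ samples in expectation.

*Proof.* Forwarding one arm from depth $j$ takes $O(\Lambda/r_{j+1}^2)=O(\Lambda^5/d_j^2)$ samples. A node $v$ of that depth forwards at most $2\Lambda^4Td_j^2c_v$ arms, so it costs $O(\Lambda^9Tc_v)$. By Observation 4.1, the whole run costs $O(\Lambda^{10}T)$ times the number of discovered nodes.

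Under (G1), this number is at most $V$, and $\mathrm E[V]=O(\Lambda\,w(\mathcal I,r_J))$ by Observation 4.2. Otherwise it is at most $e^{\Lambda/10}+1$. The latter case has probability at most $e^{-0.8\Lambda}$, so it adds at most $1$ to the expected number of discovered nodes. ∎

*Proof of Theorem 1.4.* Combine Observation 4.3 with Lemmas 4.2 and 4.3, and recall that $r_J\ge\Lambda^{-3}T^{-1/2}$. ∎

### 4.6 From Simulation to Instance Optimality

*Proof of Theorem 1.3.* A *$T$-verifier* is an algorithm that takes at most $T$ samples, then either answers or passes, and gives a wrong answer with probability at most $\delta$ on every admissible instance. Its *yield* on an instance, admissible or not, is the probability that it answers. A $\delta$-correct algorithm that is stopped after $T$ samples is a $T$-verifier.

For $t=1,2,\dots$, let $T_t=2^t$ and $\gamma_t=(2\kappa T_t)^{-b\kappa}$, where $b$ is a large universal constant. Stage $t$ of our algorithm is as follows.

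1. Compute $\widehat{\mathcal I}=\text{Replicate}(T_t,\gamma_t)$.
2. If no $T_t$-verifier has yield at least $0.75$ on $\widehat{\mathcal I}$, go to the next stage.
3. Otherwise run such a verifier on the real arms up to $\lceil\ln\gamma_t^{-1}\rceil$ times, with fresh samples and a fresh random order each time. Return the first answer obtained, translated back to the input order.

Each stage has finitely many possible replicas, so the verifiers can be fixed in advance. Call the replica *accurate* if $\mathrm{dist}_{T_t}(\mathcal I,\widehat{\mathcal I})\le0.1$. In that case the chosen verifier has yield at least $0.65$ on $\mathcal I$.

**Error.** By symmetry of the problem, each run of a verifier gives a wrong answer with conditional probability at most $\delta$. A run that follows an accurate replica ends the algorithm with probability at least $0.65$. The expected number of such runs is therefore below $1.6$. The expected number of other runs is at most $\sum_t\gamma_t\lceil\ln\gamma_t^{-1}\rceil<0.4$. So a wrong answer has probability at most $2\delta$.

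**Termination.** Suppose some $T_t$-verifier has yield at least $0.85$ on $\mathcal I$. It then has yield at least $0.75$ on any accurate replica. So stage $t$, if reached, fails to answer with probability at most
$$\gamma_t+0.35^{\lceil\ln\gamma_t^{-1}\rceil}\le2\gamma_t.$$
Such a verifier exists for all large $t$, because a $\delta$-correct algorithm exists. Hence our algorithm halts almost surely. If $L$ is finite, Markov's inequality gives such a verifier for every $t\ge t^*=\lceil\log_2(10L)\rceil$.

**Samples.** Let $\Lambda_t$ be the value of $\Lambda$ in stage $t$. The expected cost of this stage, if reached, is
$$s_t=O\big(\Lambda_t^{11}T_t\,w(\mathcal I,\Lambda_t^{-3}T_t^{-1/2})\big).$$
This bound increases with $t$, and $\Lambda_{t^*}\le(2\kappa\ln L)^{O(1)}$. So the first $t^*$ stages obey the bound in the theorem.

For later stages, we use $w(\mathcal I,\varepsilon)\le(2/\varepsilon)^\kappa$. It gives $s_t\le(2b\kappa T_t)^{c\kappa}$ for a universal constant $c$ that does not depend on $b$. For large $b$, this implies $\gamma_ts_{t+1}\le2^{-t}$. The later stages therefore contribute at most $\sum_{t\ge t^*}2\gamma_ts_{t+1}\le2$.

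**Single-answer problems.** Interleave three independent copies of a $\delta$-correct algorithm, each with its own random order, until two return the same answer. This fails with probability at most $3\delta^2\le\delta/2$. Hence $L(\mathcal I,\delta/2)\le3L(\mathcal I,\delta)$, and we apply the result above with $\delta/2$. ∎

*Proof of Theorem 1.5.* Take a $0.1$-correct algorithm, stop it after $T$ samples, and accept if it has returned the answer of $\mathcal I$. This test accepts any admissible instance with another answer with probability at most $0.1$. For large $T$ it accepts $\mathcal I$ with probability at least $0.8$, so $D(\mathcal I)$ is finite. By Markov's inequality, a nearly optimal algorithm achieves this with $T=O(1+L(\mathcal I,0.1))$.

For the upper bound, compute the same replicas as in the previous proof. After stage $t$, consider all admissible instances within $\mathrm{dist}_{T_t}$-distance $0.1$ of the replica. If exactly one answer occurs among them, return it.

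When the replica is accurate, these instances include $\mathcal I$. So the error probability is at most $\sum_t\gamma_t\le0.1$. They also all lie within distance $0.2$ of $\mathcal I$, so an accurate replica ends the algorithm once $T_t\ge D(\mathcal I)$. The samples are counted as before. ∎

### References

- [ABC17] P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 2017.
- [AKL26] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
- [BGN23] O. Ben-Eliezer, T. Grossman, M. Naor. On the instance optimality of detecting collisions and subgraphs. arXiv:2312.10196, 2023.
- [Bir06] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.
- [CGL+17] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.
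- [CL16] L. Chen, J. Li. Open problem: Best arm identification: almost instance-wise optimality and the gap entropy conjecture. *COLT*, 2016.
- [CLQ17] L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. *AISTATS*, 2017.
- [CMM20] V. Cohen-Addad, F. Mallmann-Trenn, C. Mathieu. Instance-optimality in the noisy value- and comparison-model. *SODA*, 2020.
- [DF80] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.
- [DK19] R. Degenne, W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.
- [GK16] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- [GKN20] T. Grossman, I. Komargodski, M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.
- [Gur08] L. Gurvits. Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. *Electron. J. Combin.*, 2008.
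- [HN24] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [JKSY20] C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- [Kar16] Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- [KCG16] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- [KTN19] S. Katariya, A. Tripathy, R. Nowak. MaxGap bandit: adaptive algorithms for approximate ranking. *NeurIPS*, 2019.
- [MPX13] G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- [OP22] O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 2022.
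- [SJR17] M. Simchowitz, K. Jamieson, B. Recht. The Simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- [Sta78] A. J. Stam. Distance between sampling with and without replacement. *Statistica Neerlandica*, 1978.
- [WBH+22] Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743, 2022.
- [YZZ26] J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## Organization of the Appendix

Appendix A proves Lemma 4.1. Section A.1 sets up two experiments, and Section A.2 bounds the information an algorithm gains about the arms of a block. Sections A.3 and A.4 use this bound to compare the experiments. Section A.5 combines the comparisons.

## A Missing Proofs in Section 4

### A.1 Shuffled and Independent Blocks

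A uniformly random order can be generated by shuffling within each block and then permuting all positions. An algorithm can perform the second step itself. It can also simulate the arms outside the blocks, since these are the same in both instances.

It therefore suffices to treat algorithms that know the blocks and sample only inside them. After conditioning on internal randomness, we may fix a deterministic algorithm that takes at most $T$ samples.

For a family $G=(G_S)$ of finitely supported distributions on $\mathcal D$, we define two laws of the transcript.

- In $\mathrm{Ind}(G)$, each position of $S$ independently receives an arm drawn from $G_S$.
- In $\mathrm{Perm}(G)$, each block $S$ is a uniformly shuffled multiset with empirical distribution $G_S$. This is defined when such multisets exist.

Throughout, the support of each $G_S$ has diameter at most $d$. Expectations are under $\mathrm{Ind}(G)$. Let $t_S$ be the expected number of samples from $S$, so that $\sum_St_S\le T$.

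Let $p_x$ be the density of $x\in\operatorname{supp}G_S$ with respect to a common dominating measure. For $a\in S$, let $\ell_a(x)$ be the product of $p_x$ over the samples taken so far from position $a$. Define
$$Z_a(x)=\frac{\ell_a(x)}{\sum_yG_S(y)\ell_a(y)},\qquad u_a(x)=Z_a(x)-1.$$
Under $\mathrm{Ind}(G)$, the posterior probability that position $a$ holds $x$ is $G_S(x)Z_a(x)$. Hence $u_a(x)$ is a bounded martingale started at $0$, and
$$G_S(x)Z_a(x)\le1,\qquad\sum_xG_S(x)u_a(x)=0.\tag{6}$$
Each sample changes the martingales of one position only, and that position is determined by the past. So martingales belonging to different positions are orthogonal. Unless stated otherwise, all variables below are evaluated at the end of the run.

### A.2 An Information Bound

Let $\varphi(z)=(z-1)^2/(z+1)=z-3+4/(z+1)$.

**Lemma A.1.** For every block $S$ and every $x\in\operatorname{supp}G_S$,
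$$\mathrm E\sum_{a\in S}\varphi(Z_a(x))\le16d^2t_S.$$

*Proof.* Suppose position $a\in S$ is sampled next, and currently $Z_a(x)=z$. If $z=0$, it stays $0$. Otherwise the sample has conditional density $q=\sum_yG_S(y)Z_a(y)p_y$, which dominates $p_x$. The value $z$ becomes $z\xi$, where $\xi=p_x/q$ has conditional mean $1$.

A direct calculation gives
$$\varphi(z\xi)-\varphi(z)-\varphi'(z)\,z(\xi-1)=\frac{4z^2(\xi-1)^2}{(1+z)^2(1+z\xi)}\le\frac{4(\xi-1)^2}{1+\xi}\le8(\sqrt\xi-1)^2.$$
The first inequality uses $z^2\le(1+z)^2$ and $z^2\xi\le(1+z)^2z\xi$.

So the conditional expected increase of $\varphi(Z_a(x))$ is at most $16h^2(p_x,q)$. By convexity this is at most $16d^2$. Sum over the samples taken from $S$. ∎

### A.3 Changing the Proportions

**Lemma A.2.** Suppose $\operatorname{supp}G'_S\subseteq\operatorname{supp}G_S$ and $\chi^2(G'_S\|G_S)\le\chi$ for every $S$. Then
$$\mathrm{TV}(\mathrm{Ind}(G),\mathrm{Ind}(G'))\le5\sqrt{96\chi d^2T}.$$

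*Proof.* The likelihood ratio of the two laws is $\prod_aY_a$, where $Y_a=\sum_xG'_S(x)Z_a(x)$ for $a\in S$. Put $\rho=G'_S/G_S$, so that $Y_a-1=\sum_xG_S(x)u_a(x)\rho(x)$. Expanding the square and using (6) gives the identity
$$(Y_a-1)^2=-\frac12\sum_{x,y}G_S(x)G_S(y)\,(\rho(x)-\rho(y))^2\,u_a(x)u_a(y).$$

For $u,v\ge-1$, we claim that
$$-uv\le3\big(\varphi(1+u)+\varphi(1+v)\big).$$
It suffices to check this when $u<0<v$. If $v\le1$, use $|uv|\le u^2+v^2$ and $2+u,\,2+v\le3$. If $v>1$, use $|uv|\le v\le3v^2/(2+v)$.

We also have $\frac12\sum_{x,y}G_S(x)G_S(y)(\rho(x)-\rho(y))^2=\chi^2(G'_S\|G_S)$. Summing over all positions and applying Lemma A.1, we obtain
$$\mathrm E\sum_a(Y_a-1)^2\le\theta,\qquad\text{where }\theta=96\chi d^2T.$$
By orthogonality, $\mathrm E\big(\sum_a(Y_a-1)\big)^2\le\theta$ as well.

Next,
$$\Big(1-\prod_aY_a\Big)_+\le\Big|\sum_a(Y_a-1)\Big|+4\sum_a(Y_a-1)^2.$$
If some $Y_a<1/2$, the right side exceeds $1$. Otherwise the inequality follows from $1-y\le-\ln y$ together with $\ln y\ge(y-1)-(y-1)^2$ for $y\ge1/2$.

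The expectation of the left side is the total variation distance. It is therefore at most $\min(1,\sqrt\theta+4\theta)\le5\sqrt\theta$. ∎

### A.4 An Adaptive de Finetti Theorem

**Lemma A.3.** Suppose each $G_S$ is the empirical distribution of $|S|$ arms and has at most $\eta|S|$ support points. Then
$$\mathrm{TV}(\mathrm{Ind}(G),\mathrm{Perm}(G))\le704\,\eta d^2T.$$

*Proof.* Fix a block $S$ of size $m$, and list its arms as $x_1,\dots,x_m$ with multiplicity. Define the $m\times m$ matrix $M_{ai}=Z_a(x_i)/m$. Its rows sum to $1$ by (6). The likelihood ratio of $\mathrm{Perm}(G)$ to $\mathrm{Ind}(G)$ is $\prod_SW_S$, where
$$W_S=\frac{m^m}{m!}\,\mathrm{per}(M).$$

Call a position $a\in S$ *exposed* if $Z_a(x)<1/2$ for some $x$. Let $N_S$ be the number of exposed positions. Put
$$U(x)=\sum_{a\in S}u_a(x),\qquad Q_S=\frac1m\sum_xG_S(x)U(x)^2.$$

**A pointwise bound.** We claim that
$$W_S\ge1-16Q_S-2N_S/m.\tag{7}$$
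Since $W_S\ge0$, we may assume $Q_S<1/16$ and $N_S<m/2$. Then $g=m-N_S>m/2$ positions are unexposed. Since $G_S(x)\ge1/m$, we have $U(x)^2\le m^2Q_S$, and so $|U(x)|<m/4$.

Define $B_{ai}=M_{ai}$ for exposed $a$, and
$$B_{ai}=M_{ai}-\frac{U(x_i)}{mg}\qquad\text{for unexposed }a.$$
The matrix $B$ is doubly stochastic, for the following reasons.

- It is nonnegative, because $M_{ai}\ge1/(2m)$ in unexposed rows.
- Its rows sum to $1$, because $\sum_iU(x_i)=0$ by (6).
- Its columns sum to $1$, because column $i$ of $M$ sums to $1+U(x_i)/m$.

By the weighted AM–GM inequality,
$$\sum_iM_{ai}z_i\ge\prod_{i:B_{ai}>0}\Big(\frac{M_{ai}z_i}{B_{ai}}\Big)^{B_{ai}}.$$
Multiplying over $a$ and applying Fact 2.4 gives $W_S\ge\exp\big(-\sum_a\mathrm{KL}(B_a\|M_a)\big)$, where $B_a$ and $M_a$ denote rows. Only unexposed rows contribute to this sum. Since $\mathrm{KL}\le\chi^2$,
$$\sum_a\mathrm{KL}(B_a\|M_a)\le g\sum_i\frac{U(x_i)^2}{m^2g^2}\cdot2m=\frac{2mQ_S}g\le4Q_S.$$
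Thus $W_S\ge1-4Q_S$, which proves (7).

**Taking expectations.** By (6), $G_S(x)(1+Z_a(x))\le2$, and hence $G_S(x)u_a(x)^2\le2\varphi(Z_a(x))$. Orthogonality and Lemma A.1 give
$$\mathrm E[Q_S]=\frac1m\sum_xG_S(x)\,\mathrm E\sum_{a\in S}u_a(x)^2\le32\,\eta d^2t_S.$$
An exposed position has $\varphi(Z_a(x))\ge\varphi(1/2)=1/6$ for some $x$. So Lemma A.1 also gives $\mathrm E[N_S]/m\le96\,\eta d^2t_S$.

Since all $W_S$ are nonnegative, (7) implies
$$\Big(1-\prod_SW_S\Big)_+\le\sum_S(1-W_S)_+\le\sum_S\Big(16Q_S+\frac{2N_S}{|S|}\Big).$$
Taking expectations bounds the total variation distance by $(512+192)\,\eta d^2T$. ∎

### A.5 Proof of Lemma 4.1

Put $\alpha=\eta d^2T$. We may assume $\sqrt\alpha\le1/200$, since otherwise the claim is trivial. Let $\overline G_S=(G_S+G'_S)/2$, and consider the chain
$$\mathrm{Perm}(G),\quad\mathrm{Ind}(G),\quad\mathrm{Ind}(\overline G),\quad\mathrm{Ind}(G'),\quad\mathrm{Perm}(G').$$

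By Lemma A.3, the first and last steps each have total variation distance at most $704\alpha\le4\sqrt\alpha$.

By (1), both $\chi^2(G_S\|\overline G_S)$ and $\chi^2(G'_S\|\overline G_S)$ are at most $2\eta$. Lemma A.2, applied with $\overline G$ as the reference family, bounds each middle step by $5\sqrt{192\alpha}\le70\sqrt\alpha$.

The four steps sum to less than $200\sqrt\alpha$. By the reduction in Section A.1, this bounds $\mathrm{dist}_T(\mathcal I,\mathcal I')$. ∎
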